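# Balancing the Penalty Gives the Proximal Alternating Direction Method a Nearly Linear Rate on Coordinatewise Separable Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal alternating direction method for linearly constrained problems whose objective is a sum of closed convex functions of single coordinates. After each block of iterations, the penalty is multiplied or divided by a fixed factor so as to balance the primal and dual displacements. We prove that, if a saddle point exists, the optimality residual reaches order $\varepsilon$ within $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations. For linear programs the bound is $O(\log(1/\varepsilon))$. Accuracy is measured relative to the initial distance to a saddle point, and the constants depend only on the constraint and proximal matrices. No smoothness, strong convexity or error bound is assumed. The proximal matrices must be positive definite, and the update factor and block length must be large. A logarithmic interior term and inexact steps are allowed if they are small. In contrast, a list of $K$ penalties fixed in advance cannot guarantee a final residual below $\exp(-O(\sqrt K))$.

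**Keywords** Alternating direction methods · Adaptive penalty · Interior proximal methods · Monotropic programming · Iteration complexity

**Mathematics Subject Classification** 49M27 · 90C25 · 90C60

## 1 Introduction

Consider the problem

$$(P)\qquad \min_{x,z}\{f(x)+g(z)\mid Ax+Bz=b,\ x\ge0\},$$

where $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$, and $f,g$ are sums of closed proper convex functions of single coordinates. This class contains linear programs and convex-cost network flows. After adding variables, it also contains the minimization of any sum of convex functions of linear forms. We absorb the constraint $x\ge0$ into $f$.

Alvarez, López and Ruiz proved convergence of a regularized interior proximal alternating direction method (RIPADM) with a constant penalty $\lambda$. We consider the following form of their scheme:

$$\begin{aligned}
x^k&\approx\operatorname{argmin}_x\ f(x)+\langle y^{k-1},Ax\rangle+\tfrac\lambda2\|Ax+Bz^{k-1}-b\|^2+\lambda\,d(x,x^{k-1}),\\
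z^k&\approx\operatorname{argmin}_z\ g(z)+\langle y^{k-1},Bz\rangle+\tfrac\lambda2\|Ax^k+Bz-b\|^2+\tfrac\lambda2\|z-z^{k-1}\|_Q^2,\\
y^k&=y^{k-1}+\lambda(Ax^k+Bz^k-b).
\end{aligned}\tag{1}$$

Here $P,Q$ are symmetric positive definite, $\mu\ge0$, and

$$d(x,x')=\tfrac12\|x-x'\|_P^2+\mu\sum_i\Big(x_i'^2\log\frac{x_i'}{x_i}+x_ix_i'-x_i'^2\Big).$$

For $\mu>0$ and scalar $P$, this is the logarithmic-quadratic distance of Auslender et al. (1999). For $\mu=0$, scheme (1) is the proximal method of Eckstein (1994), with matrix weights. We take the proximal weights proportional to $\lambda$, whereas Alvarez et al. take them proportional to $1/\lambda$. Our choice keeps linearized steps valid when $\lambda$ changes.

The speed of such methods depends strongly on $\lambda$. With a constant penalty, linear convergence is known for linear and quadratic programs, under strong convexity and smoothness, or under error bounds (Boley 2013; Deng and Yin 2016; Hong and Luo 2017). These rates depend on the objective and on $b$. Even for totally unimodular linear programs, the bound of Hinder (2024) for a restarted primal-dual method grows linearly with the size of the data. Without regularity, worst-case residuals decay only polynomially (see Chen et al. 2026).

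In practice, $\lambda$ is adapted. Residual balancing goes back to He et al. (2000), and the solver PDLP steers its analogous parameter toward the ratio of the dual and primal displacements (Applegate et al. 2021). The convergence proofs we know for adaptive rules make the adaptation die out (He et al. 2000; Goldstein et al. 2015; Lorenz and Tran-Dinh 2019). They do not show that adaptation improves the worst-case rate.

Our main result, Theorem 1, shows that it does. We use a simple displacement-balancing rule whose changes never die out, with no restarts or averaging. Suppose that a saddle point exists, that the update factor and block length are large, and that $\mu$ and the inner errors are small. Then $L\ge2$ digits of accuracy cost $O(L\log L)$ iterations for every problem $(P)$, and $O(L)$ iterations for every linear program. The constants depend only on $A,B,P,Q$. Theorem 2 shows that predetermined penalties need $\Omega(L^2)$ iterations to guarantee $L$ digits at the final iterate, already in three primal-dual variables.

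The closest result we know is due to Cole et al. (2024). They solve linear programs with $O(L^3)$ gradient steps, using an outer procedure that fixes variables. Their constant is polynomial in the dimensions and in condition measures of the matrix, and we make no such claim for ours. Scaling algorithms for separable problems also have logarithmic dependence on the accuracy (Hochbaum and Shanthikumar 1990), but they solve linear programs as subproblems. Our result concerns the alternating direction iteration itself, controlled through one scalar.

**Outline of the paper.** Section 2 states the algorithm and collects the tools. Section 3 proves the complexity theorem. Section 4 gives the lower bound and some applications, and Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Notation and classical tools

Write $u=(x,z)$, $w=(u,y)$, $G=[A\ B]$ and $F(u)=f(x)+g(z)=\sum_i\varphi_i(u_i)$. We say that $(u,y)$ *solves* $P(\beta,c)$ if

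$$Gu=b+\beta,\qquad c-G^ty\in\partial F(u).$$

The saddle points of the Lagrangian are the solutions of $P(0,0)$. We measure accuracy by

$$\operatorname{res}(u,y)=\|Gu-b\|+\|u-\operatorname{prox}_F(u-G^ty)\|.$$

The symbol $\lesssim$ hides a constant that depends only on $A,B,P,Q$. We use three known facts.

**(T1)** (Hoffman 1952.) Fix a finite set of vectors. The distance from a point to any nonempty polyhedron defined by inequalities with these normals is at most a fixed constant times the largest violation.

**(T2)** (Stewart 1989; Todd 1990.) The supremum $\chi$ of $\|DG^t(GDG^t)^\dagger\|$ over positive diagonal matrices $D$ is finite.

**(T3)** (Güler 1991, Section 2.) Let $\Psi$ be closed, proper and convex, and let $v^k=v^{k-1}-\theta_ks^k$ with $s^k\in\partial\Psi(v^k)$ and $\theta_k>0$. Then $\Psi(v^k)$ and $\|s^k\|$ are nonincreasing, and $\|s^1\|\le\|s^0\|$ for every $s^0\in\partial\Psi(v^0)$. With $\Theta_k=\theta_1+\dots+\theta_k$,

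$$2\Theta_k(\Psi(v^k)-\Psi(v))\le\|v-v^0\|^2-\Theta_k^2\|s^k\|^2\quad\text{for all }v.$$

In particular, $\Theta_k\|s^k\|\le\|v^N-v^0\|$ for $k\le N$.

### 2.2 The inexact algorithm with balanced penalty

Fix $\eta\in[0,1]$ and $0\le\mu\le\eta^2$. If $\mu>0$, all $x$-iterates are strictly positive. Iteration $k$, with penalty $\lambda=\lambda(k)$, has three steps.

**Step 1.** Find $x^k$ and $a^k$ such that $\|a^k\|\le\eta\lambda\|x^k-x^{k-1}\|$ and

$$a^k\in\partial f(x^k)+A^t[y^{k-1}+\lambda(Ax^k+Bz^{k-1}-b)]+\lambda\nabla_1d(x^k,x^{k-1}).$$

**Step 2.** Find $z^k$ and $\bar a^k$ such that $\|\bar a^k\|\le\eta\lambda\|z^k-z^{k-1}\|$ and

$$\bar a^k\in\partial g(z^k)+B^t[y^{k-1}+\lambda(Gu^k-b)]+\lambda Q(z^k-z^{k-1}).$$

**Step 3.** Set $y^k=y^{k-1}+\lambda(Gu^k-b)$.

The iterations are grouped into blocks $j=0,1,\dots$ of length $N$. Block $j$ uses the penalty $\lambda_j=M^{h_j}$, where $M>1$ and $h_0=0$. Its last iterate is $w^{[j]}$, and $w^{[-1]}=w^0$. Define

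$$U_j=\frac{\sqrt{\lambda_j}\,\|u^{[j]}-u^{[j-1]}\|}{N},\qquad V_j=\frac{\|y^{[j]}-y^{[j-1]}\|}{N\sqrt{\lambda_j}}.$$

**Penalty rule.** Fix a tolerance $\varepsilon>0$.

- If $\max(U_j,V_j)\le\varepsilon$ and $h_j\ne0$, set $h_{j+1}=h_j-\operatorname{sign}h_j$.
- Otherwise, set $h_{j+1}=h_j+1$ if $V_j>U_j$, and $h_{j+1}=h_j-1$ if $V_j\le U_j$.

We say that block $j$ moves *up* or *down* accordingly. In the second case, $\lambda$ moves toward the ratio of the dual and primal displacements.

We next put Steps 1 and 2 in a common form. Let

$$S=\begin{pmatrix}P&-A^tB\\0&Q\end{pmatrix},\qquad c^k=-\lambda S(u^k-u^{k-1}).$$

Then there are $\hat u^k$ and $\hat a^k$ such that

$$s^k:=c^k+\hat a^k-G^ty^k\in\partial F(\hat u^k),\qquad \lambda\|\hat u^k-u^k\|+\|\hat a^k\|\le4\eta\lambda\|u^k-u^{k-1}\|.\tag{2}$$

For $\mu=0$, take $\hat u^k=u^k$ and $\hat a^k=(a^k,\bar a^k)$. For $\mu>0$, put $v=x^k-x^{k-1}$ and $\pi_i=\mu\lambda v_i^2/x_i^k$, so that $\lambda\nabla_1d(x^k,x^{k-1})=\lambda Pv+\mu\lambda v-\pi$. Let $s$ be the subgradient of $f$ used in Step 1, and set

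$$\hat x=\operatorname{prox}_{f/\lambda}(x^k+(s-\pi)/\lambda),\qquad\omega=\lambda(x^k-\hat x).$$

Then $s-\pi+\omega\in\partial f(\hat x)$. Scalar proximal maps are nondecreasing and nonexpansive, and $\hat x\ge0$. Hence $0\le\omega_i\le\min(\pi_i,\lambda x_i^k)\le\sqrt\mu\lambda|v_i|$. This gives (2) with $\hat u^k=(\hat x,z^k)$ and $\hat a^k=(a^k+\omega-\mu\lambda v,\bar a^k)$.

### 2.3 A boundedness principle for polyhedral cones

The next lemma prevents small perturbations from accumulating. Related principles appear in Block and Levin (1970), Dupuis and Ishii (1991) and Meshulam (1996).

**Lemma 1** *Let $\mathcal K$ be a finite family of polyhedral cones, and let $\theta,\theta_1,\dots,\theta_k\ge0$. Suppose that for $1\le i\le k$ there is $\mathcal C_i\in\mathcal K$ with*

$$\operatorname{dist}(\xi^i,\mathcal C_i)\le\theta,\qquad\langle v,\xi^i-\xi^{i-1}\rangle\le\theta_i\|v\|\quad(v\in\mathcal C_i).$$

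*Then $\|\xi^k\|\le C_{\mathcal K}(\|\xi^0\|+\theta+\sum_i\theta_i)$, where $C_{\mathcal K}$ depends only on $\mathcal K$.*

*Proof.* Enlarge $\mathcal K$ so that it contains the whole space and is closed under intersection. By (T1), there is $H\ge1$ such that the distance to the intersection of two members is at most $H$ times the larger of the two distances. Let $n(\mathcal C)\ge1$ be the number of members contained in $\mathcal C$. Put

$$t_{\mathcal C}=(2H)^{-n(\mathcal C)},\qquad t_0=\min_{\mathcal C}t_{\mathcal C},\qquad\Phi(\xi)=\max_{\mathcal C\in\mathcal K}\frac{\|\operatorname{proj}_{\mathcal C}\xi\|}{\sqrt{1-t_{\mathcal C}^2}}.$$

Then $\|\xi\|\le\Phi(\xi)\le2\|\xi\|$.

Let $\|\xi\|=1$, let $\mathcal C$ attain the maximum, and write $t=t_{\mathcal C}$. Since $\Phi(\xi)\ge1$, we have $\operatorname{dist}(\xi,\mathcal C)\le t$. We claim that $\mathcal C\subset\mathcal C'$ whenever $\mathcal C'\in\mathcal K$ and $\operatorname{dist}(\xi,\mathcal C')\le t_0$. Otherwise $t_{\mathcal C\cap\mathcal C'}\ge2Ht$ and $\operatorname{dist}(\xi,\mathcal C\cap\mathcal C')\le Ht$, which gives the contradiction

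$$\Phi(\xi)^2\ge\frac{1-H^2t^2}{1-4H^2t^2}>\frac1{1-t^2}\ge\Phi(\xi)^2.$$

Consequently, if $\|\xi^i\|>\theta/t_0$, a maximizing cone $\mathcal C$ at $\xi^i$ lies in $\mathcal C_i$. Apply the hypothesis to the unit vector $v$ along $\operatorname{proj}_{\mathcal C}\xi^i$. Since $\langle v,\xi^{i-1}\rangle\le\|\operatorname{proj}_{\mathcal C}\xi^{i-1}\|$, we obtain $\Phi(\xi^i)\le\Phi(\xi^{i-1})+2\theta_i$. In the remaining case, $\Phi(\xi^i)\le2\theta/t_0$. Induction completes the proof. □

## 3 Nearly linear convergence of the balanced method

**Assumption A**

($A_1$) Each $\varphi_i$ is closed, proper and convex. If $\mu>0$, then $\operatorname{dom}f$ contains a strictly positive point.

($A_2$) There is a saddle point $w^*=(u^*,y^*)$.

Under ($A_1$), the subproblems in (1) have exact solutions, so the algorithm is well defined.

**Theorem 1** *There is a constant $C_*$, depending only on $A,B,P,Q$, with the following property. Suppose that Assumption A holds, $\|w^0-w^*\|\le R$ and $0<\varepsilon<R$. Let $M\ge C_*$ and $N\ge M^{16}$, and put*

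$$J=\lceil\log_M(R/\varepsilon)\rceil,\qquad K=C_*NJ\log(2J).$$

*Run the algorithm of Section 2.2 with $\eta\le K^{-2}$ and $\mu\le\eta^2$.*

*(i) Within the first $K$ iterations, some block with penalty $1$ ends at a point where $\operatorname{res}\le C_*\varepsilon$.*

*(ii) If each $\varphi_i$ is piecewise linear with at most $k_*$ pieces on its domain, this also happens within $C_*k_*^2NJ$ iterations.*

The proof has four parts. We first describe the points of small primal or dual slope by nested polyhedra. We then show that the iterates follow two independent proximal point sequences. From this we deduce that changes of the penalty cannot undo progress. Finally, a counting argument bounds the number of blocks.

Replacing $(w,b,\varepsilon)$ by $(w,b,\varepsilon)/t$ and $F$ by $F(t\,\cdot)/t^2$ preserves the algorithm. We may therefore assume that $\varepsilon=M^{-J}$ and $\|w^0-w^*\|\le1$. Only the first $K$ iterations are considered, and $C_*$ is taken as large as needed.

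### 3.1 Points of small slope

The following lemma is a proximity statement in the spirit of Hochbaum and Shanthikumar (1990).

**Lemma 2** *If $(u,y)$ solves $P(\beta,c)$ and $(u',y')$ solves $P(\beta',c')$, then $P(\beta',c)$ has a solution $(\bar u,\bar y)$ with*

$$\|\bar u-u\|\le\chi\|\beta-\beta'\|,\qquad\|\bar y-y'\|\le\chi\|c-c'\|.$$

*Proof.* Suppose first that each $\partial\varphi_i$ is an increasing bi-Lipschitz map of $\mathbb R$. Then $P(\beta',c)$ has a solution, which we choose with $\bar y-y'\in\operatorname{range}G$. For some positive diagonal matrices $D,D'$,

$$\bar u-u=DG^t(y-\bar y),\qquad\bar u-u'=D'\big(c-c'-G^t(\bar y-y')\big).$$

Since $G(\bar u-u)=\beta'-\beta$ and $G(\bar u-u')=0$,

$$\bar u-u=DG^t(GDG^t)^\dagger(\beta'-\beta),\qquad\bar y-y'=(GD'G^t)^\dagger GD'(c-c').$$

The bounds follow from (T2).

In general, transform each graph by $(t,s)\mapsto(t+\theta s,s+\theta t)$, where $0<\theta<1$. The image is the graph of a map of $\mathbb R$ with slopes in $[\theta,1/\theta]$. The two given solutions become solutions of the transformed problem, with points and data changed by $O(\theta)$. Apply the first case and let $\theta\to0$. The bounds provide a convergent subsequence, and the graph of $\partial F$ is closed. □

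Let $\Psi(u)=F(u)$ if $Gu=b$, and $\Psi(u)=+\infty$ otherwise. Let $\Psi_d(y)=F^*(-G^ty)+\langle b,y\rangle$. Then

$$\begin{aligned}\partial\Psi(u)&=\{c:(u,y)\text{ solves }P(0,c)\text{ for some }y\},\\ \partial\Psi_d(y)&=\{-\beta:(u,y)\text{ solves }P(\beta,0)\text{ for some }u\}.\end{aligned}\tag{3}$$

Indeed, a closed convex function of one variable that is subdifferentiable at $t$ is the sum of an interval indicator and a closed convex function finite near $t$. Apply this to $\varphi_i$ at $u_i^*$ and to $\varphi_i^*$ at $s_i^*$, where $s^*=-G^ty^*$. Then (3) follows from the sum and chain rules with polyhedral terms (Rockafellar 1970, Theorems 23.8 and 23.9).

For $\sigma\ge0$, define

$$\begin{aligned}\Pi(\sigma)&=\{u:Gu=b,\ \operatorname{dist}(s_i^*,\partial\varphi_i(u_i))\le\sigma\ \text{for all }i\},\\ \Pi_d(\sigma)&=\{y:\operatorname{dist}(u_i^*,\partial\varphi_i^*(-(G^ty)_i))\le\sigma\ \text{for all }i\}.\end{aligned}$$

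Each distance condition confines one linear form to a closed interval. Thus these sets are polyhedra, they increase with $\sigma$, and they contain $u^*$ and $y^*$ respectively. Each family is described by a fixed set of unit normals that depends only on $G$. Let $n_0\ge1$ bound the sizes of these two sets.

**Lemma 3** *At each point of $\Pi(\sigma)$, the function $\Psi$ has a subgradient of norm $\lesssim\sigma$. Conversely, if $c\in\partial\Psi(u)$, then $u\in\Pi(\sigma)$ for some $\sigma\lesssim\|c\|$. The same holds for $\Psi_d$ and $\Pi_d$.*

*Proof.* If $u\in\Pi(\sigma)$, choose $s\in\partial F(u)$ with $\|s-s^*\|_\infty\le\sigma$. Then $s-s^*\in\partial\Psi(u)$. Conversely, apply Lemma 2 to a solution $(u,y)$ of $P(0,c)$ and to $w^*$. It gives a solution $(u,\bar y)$ of $P(0,c)$ with $\|\bar y-y^*\|\le\chi\|c\|$, so $\|c-G^t\bar y-s^*\|\lesssim\|c\|$.

If $y\in\Pi_d(\sigma)$, choose $u\in\partial F^*(-G^ty)$ with $\|u-u^*\|_\infty\le\sigma$. Then $-G(u-u^*)\in\partial\Psi_d(y)$. Conversely, Lemma 2 applied to $w^*$ and a solution $(u,y)$ of $P(\beta,0)$ gives a solution $(\bar u,y)$ with $\|\bar u-u^*\|\le\chi\|\beta\|$. □

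### 3.2 Estimates along the iterations

Put

$$\|w\|_\lambda^2=\lambda^2\|x\|_P^2+\lambda^2\|z\|_{Q+B^tB}^2+\|y\|^2,\qquad r_k=\|w^k-w^{k-1}\|_{\lambda(k)}.$$

Let $\mathcal T=\mathcal T_\lambda$ denote one iteration with $\mu=\eta=0$. Part (a) below is standard (see He and Yuan 2015).

**Lemma 4**

*(a) $\|(I-\mathcal T)w-(I-\mathcal T)w'\|_\lambda^2\lesssim\|w-w'\|_\lambda^2-\|\mathcal Tw-\mathcal Tw'\|_\lambda^2$.*

*(b) If $\bar w$ solves $P(\beta,c)$, then $\|(I-\mathcal T)\bar w\|_\lambda\lesssim\lambda\|\beta\|+\|c\|$.*

*(c) For $\lambda=\lambda(k)$, we have $\|w^k-\mathcal Tw^{k-1}\|_\lambda\lesssim\eta r_k$.*

*(d) If $k\le k'$ lie in one block, then $r_{k'}\lesssim r_k$. If iteration $k$ ends block $j-1$, then $r_{k+1}\lesssim\max(1,\lambda_j/\lambda_{j-1})r_k$.*

*Proof.* (a) Add the monotonicity inequalities for $\partial f$ and $\partial g$ at $\mathcal Tw$ and $\mathcal Tw'$, and use Step 3. If $(v_x,v_z,v_y)=(I-\mathcal T)w-(I-\mathcal T)w'$, the result is

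$$\|w-w'\|_\lambda^2-\|\mathcal Tw-\mathcal Tw'\|_\lambda^2\ge\lambda^2\|v_x\|_P^2+\lambda^2\|v_z\|_Q^2+\|v_y-\lambda Bv_z\|^2.$$

This proves (a), since $P$ and $Q$ are positive definite.

(b) The optimality conditions give

$$\bar w=\mathcal T(\bar u+S^{-1}c/\lambda,\ \bar y-\lambda\beta).\tag{4}$$

Now use the nonexpansiveness of $\mathcal T$.

(c) By (2) and (4), the point $\hat w^k=(\hat u^k,y^k)$ is the image under $\mathcal T$ of a point at distance $\lesssim\eta r_k$ from $w^{k-1}$. Also $\|\hat w^k-w^k\|_\lambda\lesssim\eta r_k$.

(d) Within a block, (a) and (c) give $r_{k+1}-r_k\lesssim\eta(r_k+r_{k+1})$. This suffices because $\eta\le N^{-2}$. At the end of block $j-1$, the point $\hat w^k$ solves some $P(\beta,c)$ with $\|\beta\|\lesssim r_k/\lambda_{j-1}$ and $\|c\|\lesssim r_k$. Moreover $\|\hat u^k-u^k\|\lesssim r_k/\lambda_{j-1}$. Apply (b) and (c) with $\lambda=\lambda_j$, using that $I-\mathcal T$ is $2$-Lipschitz. □

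The next proposition holds for arbitrary penalties, and its constant is independent of the number of steps. A time-uniform perturbation bound of a similar kind, for piecewise linear subgradient flows, is due to Sharifnassab et al. (2020). Let $E=\operatorname{diag}(P+A^tA,\,Q)$.

**Proposition 1** *Starting from arbitrary $\bar u^{k_0}$ and $\bar y^{k_0}$, define proximal point sequences by*

$$\lambda(k)E(\bar u^{k-1}-\bar u^k)\in\partial\Psi(\bar u^k),\qquad(\bar y^{k-1}-\bar y^k)/\lambda(k)\in\partial\Psi_d(\bar y^k).$$

*Then, for $k_0<k\le K$,*

$$\|u^k-\bar u^k\|\lesssim\|u^{k_0}-\bar u^{k_0}\|+\max_{k_0<i\le k}\frac{r_i}{\lambda(i)},\qquad\|y^k-\bar y^k\|\lesssim\|y^{k_0}-\bar y^{k_0}\|+\max_{k_0<i\le k}r_i.$$

*Proof.* Say that $v$ *conforms* to $v'$ if every nonzero $v_i$ has the sign of $v_i'$. Write $\lambda=\lambda(k)$.

For the primal bound, put $\tilde u^k=u^k-E^{-1}(A^t(Gu^k-b),0)$. Direct substitution gives

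$$\lambda E(\tilde u^{k-1}-\tilde u^k)=c^k.$$

Both $\|\tilde u^k-u^k\|$ and $\|\tilde u^{k-1}-u^{k-1}\|$ are $\lesssim r_k/\lambda$. Let $\xi^k=\tilde u^k-\bar u^k$. By (2) and (3), there is $\bar s\in\partial F(\bar u^k)$ with

$$\lambda E(\xi^k-\xi^{k-1})\in-(s^k-\bar s)+\hat a^k+\operatorname{range}G^t.$$

Let $\mathcal C_k$ be the cone of vectors in $\ker G$ that conform to $\hat u^k-\bar u^k$. For $v\in\mathcal C_k$, monotonicity of each $\partial\varphi_i$ gives $\langle v,s^k-\bar s\rangle\ge0$. Therefore

$$\langle v,E(\xi^k-\xi^{k-1})\rangle\lesssim\eta\|v\|r_k/\lambda.$$

Since $\|G(\hat u^k-\bar u^k)\|\lesssim r_k/\lambda$, (T1) gives $\operatorname{dist}(\xi^k,\mathcal C_k)\lesssim r_k/\lambda$. The cones belong to a finite family determined by $G$. Apply Lemma 1 in the inner product defined by $E$, and use $\eta K\le1$.

For the dual bound, let $\xi^k=y^k-\bar y^k$ and $\bar s=-G^t\bar y^k$. By (3), there is $u'$ with $\bar s\in\partial F(u')$ and

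$$\xi^k-\xi^{k-1}=\lambda G(u^k-u'),\qquad s^k-\bar s=c^k+\hat a^k-G^t\xi^k.$$

Let $\mathcal C_k$ consist of all $v$ such that $-G^tv$ conforms to $s^k-\bar s$. By (T1), $\operatorname{dist}(\xi^k,\mathcal C_k)\lesssim r_k$. For $v\in\mathcal C_k$, coordinatewise monotonicity gives $\langle G^tv,\hat u^k-u'\rangle\le0$. Hence $\langle v,\xi^k-\xi^{k-1}\rangle\lesssim\eta r_k\|v\|$, and Lemma 1 applies again. □

The displacement over a block therefore controls its last step.

**Lemma 5** *Let $\bar r_j$ be the largest $r_k$ in block $j$, and let $r_{[j]}$ be the last one. Then*

$$r_{[j]}\lesssim\sqrt{\lambda_j}\max(U_j,V_j)+\bar r_j/\sqrt N.$$

*Proof.* Number the iterates of the block $w^0,\dots,w^N$. Put $\lambda=\lambda_j$ and $k=\lceil N/2\rceil$, and let $Z$ be the right-hand side of the claim. Note that $Z\lesssim\bar r_j$.

Start the two sequences of Proposition 1 at $u^0$ and $y^0$. They stay at $\|\cdot\|_\lambda$-distance $\lesssim\bar r_j$ from the iterates. By (T3), there are $c\in\partial\Psi(\bar u^k)$ and $-\beta\in\partial\Psi_d(\bar y^k)$ with $\|c\|+\lambda\|\beta\|\lesssim Z$. By (3) and Lemma 2, $P(\beta,c)$ has a solution $w'$ with $\|w'-w^k\|_\lambda\lesssim\bar r_j$.

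Summing Lemma 4(a) along the orbits of $w^k$ and $w'$ gives

$$\sum_{i\ge0}\|(I-\mathcal T)\mathcal T^iw^k-(I-\mathcal T)\mathcal T^iw'\|_\lambda^2\lesssim\bar r_j^2.$$

By Lemma 4(b) and nonexpansiveness, $\|(I-\mathcal T)\mathcal T^iw'\|_\lambda\lesssim Z$ for all $i$. Hence $\|(I-\mathcal T)\mathcal T^iw^k\|_\lambda\lesssim Z$ for some $i<N-k$. Lemma 4(c) gives $\|w^{k+i}-\mathcal T^iw^k\|_\lambda\lesssim\eta N\bar r_j\le Z$. Thus $r_{k+i+1}\lesssim Z$, and Lemma 4(d) finishes the proof. □

For the rest of Section 3, the indices $i,j,k$ refer to blocks. Define $R_0=1$ and

$$R_j=\max\{U_j,V_j,R_{j-1}/M^2,\varepsilon\}\quad(j\ge1),$$

$$\rho_j=R_j\sqrt{\lambda_j},\qquad\delta_j=R_j/\sqrt{\lambda_j},\qquad q_j=U_j\sqrt{\lambda_j},\qquad q_j^d=V_j/\sqrt{\lambda_j}.$$

The *dual* of a statement is obtained by the exchange

$$(u,\Pi,q,\rho,\delta,\lambda,h,\text{up})\ \longleftrightarrow\ (y,\Pi_d,q^d,\delta,\rho,1/\lambda,-h,\text{down}).$$

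All arguments below are symmetric under this exchange, so we write out one version only.

**Proposition 2** *There is $C\ge1$, depending only on $A,B,P,Q$, such that $r_{[j]}\le C\rho_j$ for all $j$. Moreover, for $j\le k$ and $\sigma\ge0$, the following inequalities and their duals hold:*

$$\operatorname{dist}(u^{[k]},\Pi(C\rho_j))\le CM\max_{j\le i\le k}\delta_i,\qquad\|u^{[k]}-u^*\|\le CM\max_{0\le i\le k}\delta_i,\tag{5}$$

$$q_{k+1}\le C\sigma+\frac{C\lambda_{k+1}}N\Big(\operatorname{dist}(u^{[k]},\Pi(\sigma))+M\delta_k\Big).\tag{6}$$

*Proof.* Since $\mathcal Tw^*=w^*$, Lemma 4 gives $\bar r_0\lesssim1$. If $r_{[j-1]}\le C'\rho_{j-1}$, then Lemma 4(d) and $R_{j-1}\le M^2R_j$ give $\bar r_j\lesssim C'M^{5/2}\rho_j$. By Lemma 5,

$$r_{[j]}\lesssim(1+C'M^{5/2}/\sqrt N)\rho_j.$$

As $N\ge M^{16}$ and $M$ is large, the induction closes with some $C'\lesssim1$. Lemma 4(d) now gives

$$\bar r_j\lesssim M\rho_{j-1},\qquad\bar r_j/\lambda_j\lesssim M\delta_{j-1}.\tag{7}$$

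At the end of block $j$, apply Lemma 2 to the point $(\hat u,y)$ of (2) and to $w^*$. This produces a point at distance $\lesssim\delta_j$ from $u^{[j]}$ where $\Psi$ has a subgradient of norm $\lesssim\rho_j$. By (T3), the proximal sequence started there keeps subgradients of norm $\lesssim\rho_j$. Lemma 3, Proposition 1 and (7) give the first inequality in (5). The constant sequence $u^*$ gives the second.

For (6), start the proximal sequence at the point of $\Pi(\sigma)$ nearest to $u^{[k]}$. By Lemma 3 and (T3), it moves a distance $\lesssim N\sigma/\lambda_{k+1}$ during block $k+1$. Apply Proposition 1 and (7) once more. □

### 3.3 Progress is not undone

Increase $C$ so that it also bounds the constant in (T1) for the normals of $\Pi$ and $\Pi_d$. Set

$$C_1=2C^2,\qquad\kappa=\frac1{1800n_0},$$

and take $C_*$ so large that $M^\kappa\ge C_1$.

Let $T$ be the first block with $h_T=0$ and $R_T=\varepsilon$. If there is none among the first $K$ iterations, let $T=\lfloor K/N\rfloor-1$. We consider only blocks up to $T$. Put

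$$\alpha_j=-\log_M\delta_j,\qquad\gamma_j=-\log_M\rho_j.$$

These numbers count guaranteed digits of primal and dual feasibility. They satisfy $\alpha_j-\gamma_j=h_j$ and $\alpha_j+\gamma_j=-2\log_MR_j\le2J$. Duality exchanges $\alpha$ and $\gamma$.

Each block $j\ge1$ is of one of three kinds.

- It is a *floor block* if $R_j=\varepsilon$.
- It is *fast* if $R_j=R_{j-1}/M^2>\varepsilon$. Then $\alpha_j\ge\alpha_{j-1}+3/2$ and $\gamma_j\ge\gamma_{j-1}+3/2$.
- Otherwise it is a *stall*. It is a *$u$-stall* if $U_j\ge V_j$, in which case $\rho_j=q_j$ and it moves down. If $V_j>U_j$, it is a *$y$-stall* and moves up.

**Lemma 6** *For $j<k$, the following statements and their duals hold:*

$$\operatorname{dist}(u^{[k-1]},\Pi(C\rho_j))\le M^3\rho_j/\min(\lambda_j,\lambda_k),\tag{8}$$

$$q_k\le C^2\rho_j+M^{-12}\rho_j\max(1,\lambda_k/\lambda_j),\tag{9}$$

$$\delta_k\le C_1\delta_j\ \text{ if }h_k\ge h_j,\qquad\delta_k\le\delta_j\ \text{ if }h_k>h_j\text{ and }k\text{ moves down}.\tag{10}$$

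*If $k$ is a $u$-stall, then also*

$$\gamma_k\ge\gamma_j-\kappa\quad\text{or}\quad\alpha_k\ge\alpha_j+11.\tag{11}$$

*The dual of (11) holds for $y$-stalls.*

*Proof.* Fix $j$. We prove (8)–(10) and their duals together, by induction on $k$.

Let $\underline\lambda=\min(\lambda_j,\lambda_k)$. Let $j'$ be the last index in $(j,k)$ with $\lambda_{j'}<\underline\lambda$, or $j'=j$ if there is none. In the first case $j'$ moves up, so the dual of (10) gives $\rho_{j'}\le\rho_j$. This inequality is trivial in the second case.

For $j'\le i<k$ we have $\lambda_i\ge\underline\lambda/M$. Hence (10) and its dual give $\delta_i\le C_1M\rho_j/\underline\lambda$. Applying (5) from block $j'$ proves (8). Then (6), with $\sigma=C\rho_j$, proves (9). The duals follow in the same way.

Now let $h_k\ge h_j$, and write

$$\delta_k=\max\Big\{\frac{q_k}{\lambda_k},\ q_k^d,\ \frac{R_{k-1}}{M^2\sqrt{\lambda_k}},\ \frac\varepsilon{\sqrt{\lambda_k}}\Big\}.\tag{12}$$

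The induction hypothesis gives $R_{k-1}\le C_1M^{|h_{k-1}-h_j|/2}R_j$, and $\varepsilon\le R_j$. So the last two terms are at most $\delta_j$. By (9) and its dual,

$$q_k/\lambda_k\le(C^2\lambda_j/\lambda_k+M^{-12})\delta_j,\qquad q_k^d\le(C^2+M^{-12})\delta_j.$$

This proves the first part of (10). If $k$ moves down, then $V_k\le\max(U_k,\varepsilon)$, so the second term of (12) may be omitted. If also $h_k>h_j$, the first term is at most $\delta_j$. This completes the induction.

Finally, let $k$ be a $u$-stall with $\gamma_k<\gamma_j-\kappa$. Then $q_k=\rho_k>2C^2\rho_j$. By (9), $\rho_k\le2M^{-12}\rho_j\lambda_k/\lambda_j$, which gives $\alpha_k\ge\alpha_j+11$. □

**Lemma 7** *We have $|h_k|\le2J$ and $\alpha_k,\gamma_k\in[-1,2J+1]$. At most $4J$ floor blocks precede $T$.*

*Proof.* We show by induction that $h_k\ge-2J$, that $\delta_k\le C_1$, and that $\delta_k\le1$ if $k$ moves down. This is clear for $k=0$.

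For $k\ge1$, the second inequality in (5), together with (6) at $\sigma=0$, gives $q_k/\lambda_k\le1$. The last two terms of (12) are also at most $1$. Thus $\delta_k\le1$ if $k$ moves down.

If $h_k\ge0$, then $\delta_k\le C_1$ by (10) with $j=0$. If $h_k<0$, some earlier block $j$ moved down from $h_k+1$. The dual of (9) then gives $q_k^d\le C_1\delta_j\le C_1$, so again $\delta_k\le C_1$. If $h_k=-2J$, then $U_k\le\sqrt{\lambda_k}=\varepsilon$, so $k$ moves up. This closes the induction. With its dual and $\alpha_k+\gamma_k\le2J$, it gives the stated ranges.

Let $j$ be a floor block with $h_j<0$. It moves up. Suppose that a later block $k<T$ moves down from $h_j+1$. By (9), $U_k\le C_1\varepsilon/\sqrt M<\varepsilon$. The rule then forces $V_k\le\varepsilon$ and $h_k=0$. By (10), $R_{k-1}\le C_1M\varepsilon$, so $R_k=\varepsilon$. This contradicts $k<T$. By this argument and its dual, each nonzero value of $h$ carries at most one floor block. □

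For a stall $j<T$, define its *gain* as $\gamma_{j+1}-\gamma_j$ if it is a $u$-stall, and as $\alpha_{j+1}-\alpha_j$ if it is a $y$-stall. In both cases,

$$(\alpha_{j+1}+\gamma_{j+1})-(\alpha_j+\gamma_j)=2\,\mathrm{gain}-1.\tag{13}$$

A stall is an *event* if its gain is at least $\kappa$, and it is *major* if its gain is at least $1/4$.

We now attach a facet normal to each stall. For a normal $\nu$ of the family $\Pi$, put $\tau_\nu(\sigma)=\sup_{\Pi(\sigma)}\langle\nu,\cdot\rangle$. This function is nondecreasing. Let $j$ be a $u$-stall. Apply (6) with $\sigma=\rho_j/(2C)$, and use $\delta_{j-1}\le M^{5/2}\delta_j$. This gives

$$\operatorname{dist}\big(u^{[j-1]},\Pi(\rho_j/(2C))\big)\ge\big(N/(2C)-M^{7/2}\big)\delta_j.$$

By (T1), some normal $\nu$ satisfies

$$\langle\nu,u^{[j-1]}\rangle\ge\tau_\nu(\rho_j/(2C))+M^{14}\delta_j.\tag{14}$$

Choose one such $\nu$ as the *label* of $j$. Comparing (14) with (5) at block $j-1$, and using $\rho_{j-1}\le M^{5/2}\rho_j$, we obtain

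$$\tau_\nu(CM^{5/2}\rho_j)\ge\tau_\nu(\rho_j/(2C))+M^{13}\delta_j.\tag{15}$$

We label $y$-stalls dually.

**Lemma 8** *If $j<k$ are $u$-stalls with the same label and $j$ is an event, then $\gamma_k\ge\gamma_j-3$. The dual statement also holds.*

*Proof.* Suppose that $\rho_k>M^3\rho_j$. Then $k>j+1$ and $\rho_k/(2C)\ge CM^{5/2}\rho_j$. By (14) for $k$ and (15) for $j$,

$$\langle\nu,u^{[k-1]}\rangle-\tau_\nu(\rho_j/(2C))\ge M^{13}(\delta_j+\delta_k).$$

Since $j$ is an event, $C\rho_{j+1}\le\rho_j/(2C)$. Hence (8), applied from block $j+1$, bounds the left side by $M^3\max(M\delta_j,\delta_k)$. This is a contradiction. □

### 3.4 Counting the blocks

For $0\le l\le J$, let $\mathcal N(l)$ be the number of major stalls immediately followed by at least $l$ consecutive fast blocks. Call an event *$l$-bad* if it is immediately preceded by more than $(l+1)/(2\kappa)$ consecutive stalls that are not events. Let $\mathcal B(l)$ be the number of $l$-bad events. These runs of stalls are disjoint, so

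$$\sum_{l\ge0}\mathcal B(l)\le2\kappa T.\tag{16}$$

**Proposition 3** *There is a constant $C_2$, depending only on $n_0$, such that*

$$\mathcal N(l)\le\frac{C_2J}{l+1}+50n_0\mathcal B(l).$$

*Under the hypothesis of Theorem 1(ii), the first term can be replaced by $C_3k_*^2$, with $C_3\lesssim1$.*

*Proof.* We count the $u$-stalls, using bad $y$-events. The $y$-stalls are counted dually. The idea is that two $u$-stalls at the same level $\gamma$ are separated by a $y$-event, and that the levels $\alpha$ of these events must advance.

Put $D=(l+1)/4$. For a counted $u$-stall $e$, let $e^+=e+\max(l,1)$. Then

$$\gamma_{e^+}\ge\gamma_e+D,\qquad\alpha_{e^+}\ge\alpha_e+l-1.\tag{17}$$

Partition the real line into cells $[\theta,\theta+D/4)$. A *group* consists of all counted $u$-stalls with a given label and with $\gamma$ in a given cell. By Lemma 7, there are at most $66n_0J/(l+1)$ nonempty groups.

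*Step 1: a $y$-stall between consecutive members.* Let $e<e'$ be consecutive members of a group with cell $[\theta,\theta+D/4)$. Then $e^+<e'$. We claim that some $y$-stall $k\in(e^+,e')$ satisfies

$$\alpha_{e^+}-\kappa\le\alpha_k\le\alpha_{e'}-8.\tag{18}$$

Let $k'$ be the first index in $(e^+,e']$ with $\gamma_{k'}<\theta+D/2$. Let $k$ be the last index in $[e^+,k']$ that is not a $u$-stall, or $k=e^+$ if there is none.

If $k<k'$, then $k'$ is a $u$-stall and $h_{k'}\le h_k+1$. Since $h=\alpha-\gamma$, (11) forces $\gamma_k\le\gamma_{k'}+\kappa$. This inequality is trivial if $k=k'$. Thus $\gamma_k<\theta+D\le\gamma_{e^+}$. It follows that $k>e^+$ and that $k$ is not a $u$-stall.

By the choice of $k'$, we have $\gamma_{k-1}\ge\theta+D/2$. Hence $\gamma_k<\gamma_{k-1}+\kappa$, and $k$ is not fast. Also $\gamma_{e'}<\gamma_{k-1}-\kappa$, so (11) gives

$$\alpha_{e'}\ge\alpha_{k-1}+11\ge\alpha_k+8.$$

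By (17), both $\alpha$ and $\gamma$ are larger at $(e')^+$ than at $k$. Therefore $\alpha_k+\gamma_k<2J$, and $k$ is not a floor block. So $k$ is a $y$-stall. The dual of (11), applied from $e^+$, gives the first inequality in (18).

By (17) and (18), the values $\alpha_k$ obtained from successive pairs in one group increase by at least $l+6$.

*Step 2: passing to events.* If a $y$-stall $i<T$ is not an event, then (13) shows that $i+1$ is neither fast nor a floor block. Moreover $\gamma_{i+1}<\gamma_i-1+\kappa$ and $\alpha_{i+1}<\alpha_i+\kappa$. By (11), block $i+1$ is again a $y$-stall.

Consequently, the first event $\bar k\ge k$ is a $y$-stall, and $\bar k<e'$. The preceding inequalities and the dual of (11) give

$$\alpha_k-\kappa\le\alpha_{\bar k}\le\alpha_k+\kappa(\bar k-k).$$

Call $\bar k$ the *separator* of $e$ and $e'$, and call it *good* if it is not $l$-bad. For a good separator, $\kappa(\bar k-k)\le(l+1)/2$. Hence the values of $\alpha$ at the good separators of one group increase by at least $(l+1)/2+3$ each time.

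*Step 3: charging the separators.* For each dual label $\nu$, let $m_\nu(j)$ be the maximum of $-1$ and of $\alpha_i$ over all $y$-events $i\le j$ with that label. This function is nondecreasing, and its total increase is at most $2J+2$. By Lemma 8, $m_\nu(i)\le\alpha_i+3$ at each such event $i$. Thus $m_\nu$ increases by at least $(l+1)/2$ between two good separators of one group that both have label $\nu$.

The *span* of a group is the interval from its first member to its last. The size of the group is therefore at most

$$1+n_0+\frac2{l+1}\Big(\text{increase of }\sum_\nu m_\nu\text{ over the span}\Big)+\#\{l\text{-bad }y\text{-events in the span}\}.$$

By Lemma 8, two groups with the same label and overlapping spans have cells at distance at most $3$. Each cell has length at least $1/16$, so each block lies in at most $50n_0$ spans. Summing over the groups proves the first assertion.

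*Step 4: piecewise linear functions.* In this case $\Pi(\sigma)$ changes only at values $\sigma=|s_i^*-s|$, where $s$ is a slope of $\varphi_i$. Similarly, $\Pi_d(\sigma)$ changes only at values $|u_i^*-t|$, where $t$ is a breakpoint or an endpoint of the domain of $\varphi_i$. There are $\lesssim k_*$ such values.

By (15) and its dual, the level $\gamma$ of every $u$-stall, and the level $\alpha$ of every $y$-stall, lies within $3$ of one of $\lesssim k_*$ fixed numbers. Hence there are $\lesssim k_*$ groups. By Step 2, each has $\lesssim k_*$ good separators. Bad separators are counted as before. □

*Proof of Theorem 1.* The sum $\alpha_j+\gamma_j$ starts at $0$, stays in $[-2,2J]$, and increases by at most $4$ from one block to the next. After a stall that is not major, it decreases by more than $1/2$, by (13). If $T'$ is the number of all other blocks before $T$, it follows that $T\le9T'+4$.

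A run of fast blocks has length at most $J$, and it follows either block $0$ or a major stall. Together with Lemma 7, this gives

$$T'\le1+5J+\sum_{l=0}^J\mathcal N(l).$$

By Proposition 3 and (16),

$$T\le58J+9C_2J\sum_{l=0}^J\frac1{l+1}+900n_0\kappa T.$$

The last term equals $T/2$. Hence $T\lesssim J\log(2J)$.

For large $C_*$, this is less than $\lfloor K/N\rfloor-1$. By the definition of $T$, we then have $\lambda_T=1$ and $R_T=\varepsilon$. Proposition 2 gives $r_{[T]}\le C\varepsilon$. By (2), Step 3 of the algorithm and the nonexpansiveness of $\operatorname{prox}_F$, we obtain $\operatorname{res}(w^{[T]})\lesssim\varepsilon$. This proves (i).

For (ii), the second assertion of Proposition 3 gives $T\lesssim k_*^2J$ in the same way. □

## 4 Predetermined penalties and applications

### 4.1 A lower bound without adaptation

Suppose that $\mu=\eta=0$, and freeze the penalty at $1$ once the conclusion of Theorem 1 is observed. By Lemma 4, all later residuals are $\lesssim\varepsilon$. Thus, with $M,N$ fixed and a budget of $K$ iterations, adaptation guarantees a final residual $\lesssim R\exp(-cK/\log K)$, where $c>0$ does not depend on $f,g,b$.

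No predetermined list of penalties has this guarantee. The obstruction is the classical one for rational and low-rank approximation (Newman 1964; Beckermann and Townsend 2017).

**Theorem 2** *Let $n=m=p=1$, $A=1$, $B=-1$, $P,Q>0$ and $\mu=\eta=0$. For every list of $K$ positive penalties, there are a problem satisfying Assumption A and a starting point within distance $2$ of its saddle point such that*

$$\operatorname{res}(w^K)\ge\frac{\exp(-2\pi\sqrt{K+1})}{3\sqrt{K+1}}.$$

*Proof.* Put $\theta=\pi/\sqrt{K+1}$, $a_i=e^{i\theta}$ for $0\le i\le K+1$, and $\Lambda=a_{K+1}$. For $a,a'$ among these numbers, take

$$f(x)=\tfrac a2(x-b)^2\ \ (x\ge0),\qquad g(z)=\tfrac{a'}2z^2-z,\qquad w^0=(b,0,0).$$

The saddle point has $x^*-b=z^*=1/(a+a')$ and $y^*=-az^*$. It is within distance $2$ of $w^0$. Choose $b$ so large that the sign constraint is inactive in all $K$ iterations and in the final residual, for all these finitely many problems.

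The variables $(x^k-b,z^k,y^k)$ then follow an affine recursion. It involves $a$ only through one division by $a+\lambda(k)(1+P)$ per iteration. For fixed $a'$, the value $z^K(a,a')$ is therefore a polynomial in $a$ of degree at most $K$, divided by a polynomial independent of $a'$. It follows that the $(K+2)\times(K+2)$ matrix

$$Z_{ij}=2\sqrt{a_ia_j}\,z^K(a_i,a_j)$$

is singular.

Let $r$ be the largest final residual over these problems. The components of the residual are

$$x-b-z,\qquad\frac{a(x-b)+y}{1+a},\qquad\frac{a'z-y-1}{1+a'}.$$

They give $|(a+a')z^K-1|\le3\Lambda r$. Hence $Z$ differs entrywise by at most $3\Lambda r$ from

$$\Gamma_{ij}=\frac{2\sqrt{a_ia_j}}{a_i+a_j}=\operatorname{sech}\frac{(i-j)\theta}2.$$

So the smallest eigenvalue of $\Gamma$ is at most $3(K+2)\Lambda r$.

On the other hand, $\operatorname{sech}(t/2)=\int_{\mathbb R}e^{\mathrm its}\operatorname{sech}(\pi s)\,ds$. Restricting the resulting integral for $v^t\Gamma v$ to $|s|\le\pi/\theta$ and using Parseval's identity, we get

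$$v^t\Gamma v\ge\frac{2\pi}\theta\operatorname{sech}(\pi^2/\theta)\|v\|^2\ge\frac{2\sqrt{K+1}}\Lambda\|v\|^2.$$

Comparing the two bounds proves the theorem. □

### 4.2 Applications

*Linear and monotropic programs.* Omit $z$, take $\mu=\eta=0$, and let $P=\tau^{-1}I-A^tA$ with $\tau>0$ and $\tau\|A\|^2<1$. Step 1 becomes

$$x^k=\operatorname{prox}_{(\tau/\lambda)f}\Big(x^{k-1}-\frac\tau\lambda A^t\big[y^{k-1}+\lambda(Ax^{k-1}-b)\big]\Big).$$

At constant $\lambda$, this is the primal-dual method of Chambolle and Pock (2011), with step sizes $\tau/\lambda$ and $\lambda$. Theorem 1 therefore applies to the balancing of these two step sizes. For solvable linear programs in standard form, it gives $O(\log(R/\varepsilon))$ iterations, with a constant independent of the cost vector and the right-hand side.

*Constrained Lasso.* The problem $\min\{\frac12\|Dz-d\|^2+\gamma\|z\|_1: Bz\le b\}$, tested by Alvarez et al., can be written as

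$$\min\{\tfrac12\|v\|^2+\gamma\|z\|_1\mid x+Bz=b,\ Dz-v=d,\ x\ge0\}.$$

For this formulation, the constants in Theorem 1 depend only on $B$, $D$ and the proximal matrices. They are unchanged if the loss and the regularizer are replaced by other coordinatewise closed convex functions, provided that a saddle point exists.

## 5 Concluding remarks

For coordinatewise separable problems with a saddle point, balancing one scalar gives the proximal alternating direction method a nearly linear rate that is uniform over objectives and right-hand sides. Penalties fixed in advance cannot match this rate at a prescribed final iterate.

The result determines the dependence on the accuracy, and it does not supply practical parameter values. The proof needs very large $M$ and $N$, and it gives no polynomial bound on $C_*$ in terms of the dimension and conditioning. The logarithmic weight must satisfy $\mu\le K^{-4}$, so a weight that stays fixed as $\varepsilon\to0$ is not covered. We also leave open whether the factor $\log(2J)$ is necessary and whether the proximal matrices may be zero.

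## References

Alvarez, F., J. López, N. Ruiz, Regularized interior proximal alternating direction method for separable convex optimization problems, manuscript.

Applegate, D., M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, W. Schudy, Practical large-scale linear programming using primal-dual hybrid gradient, *Adv. Neural Inf. Process. Syst.*, **34** (2021).

Auslender, A., M. Teboulle, S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.*, **12**, 31–40 (1999).

Beckermann, B., A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.*, **38**, 1227–1248 (2017).

Block, H.D., S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, *Proc. Amer. Math. Soc.*, **26**, 229–235 (1970).

Boley, D., Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, *SIAM J. Optim.*, **23**, 2183–2207 (2013).

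Chambolle, A., T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vis.*, **40**, 120–145 (2011).

Chen, K., D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610 (2026).

Cole, R., C. Hertrich, Y. Tao, L.A. Végh, A first order method for linear programming parameterized by circuit imbalance, arXiv:2311.01959 (2024).

Deng, W., W. Yin, On the global and linear convergence of the generalized alternating direction method of multipliers, *J. Sci. Comput.*, **66**, 889–916 (2016).

Dupuis, P., H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics Stochastics Rep.*, **35**, 31–62 (1991).

Eckstein, J., Some saddle-function splitting methods for convex programming, *Optim. Methods Softw.*, **4**, 75–83 (1994).

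Goldstein, T., M. Li, X. Yuan, Adaptive primal-dual splitting methods for statistical learning and image processing, *Adv. Neural Inf. Process. Syst.*, **28** (2015).

Güler, O., On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29**, 403–419 (1991).

He, B., H. Yang, S. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, *J. Optim. Theory Appl.*, **106**, 337–356 (2000).

He, B., X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.*, **130**, 567–577 (2015).

Hinder, O., Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs, arXiv:2309.03988 (2024).

Hochbaum, D.S., J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, **37**, 843–862 (1990).

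Hoffman, A.J., On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49**, 263–265 (1952).

Hong, M., Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, *Math. Program.*, **162**, 165–199 (2017).

Lorenz, D.A., Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, *Comput. Optim. Appl.*, **74**, 67–92 (2019).

Meshulam, R., On products of contractions, *Discrete Math.*, **154**, 307–310 (1996).

Newman, D.J., Rational approximation to $|x|$, *Michigan Math. J.*, **11**, 11–14 (1964).

Rockafellar, R.T., *Convex Analysis*. Princeton University Press, Princeton (1970).

Sharifnassab, A., J.N. Tsitsiklis, S.J. Golestani, Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems, *IEEE Trans. Automat. Control*, **65** (2020).

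Stewart, G.W., On scaled projections and pseudoinverses, *Linear Algebra Appl.*, **112**, 189–193 (1989).

Todd, M.J., A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Oper. Res.*, **38**, 1006–1018 (1990).
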